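# Neural Tangent Kernel Maximum Mean Discrepancy Beyond Lazy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The NTK-MMD statistic of Cheng and Xie comes from training a network for a short time on a linear objective, and it then agrees with a kernel MMD. We determine what this objective can detect when training continues until the weights grow exponentially. Our setting is the class of networks that are quadratic in their trainable weights, trained by one pass of noisy mini-batch SGD from a random initialization.

For every such network we find the detection boundary of the resulting test up to an absolute constant, assuming only second moments. We then show that, for any fixed pooled distribution, these tests are equivalent to the hierarchy of polynomial statistics, in which kernel MMD is the second level. Whatever a statistic of degree $D$ separates with $n$ samples, trained networks with $n^{O(D)}$ weights detect with $O(n\log n)$ samples. Conversely, a network with $P$ weights is matched by a statistic of degree $O(\log P)$.

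For distributions on $\mathbb R^d$ that first differ in the $k$-th moment along a hidden direction, an explicit network attains the whole low-degree trade-off between size and sample size, up to logarithms. The trade-off runs from the kernel rate $d^{k/2}$ down to $d$.

## 1 Introduction

Kernel Maximum Mean Discrepancy (MMD) is a standard statistic for comparing two samples [2]. Many recent tests replace the fixed kernel by a trained model [3, 4, 5, 6], in the hope that training finds departures which no kernel chosen in advance would reveal. Classifiers designed for particular nonparametric classes can be minimax optimal [7]. Much less is known about tests produced by gradient descent.

Cheng and Xie [1] obtained a training guarantee by using the difference of the network's two sample means as the objective. After a short training time, their statistic approximates the MMD of the neural tangent kernel (NTK). Related guarantees hold for classification tests [8]. Such results cannot show an advantage over kernels, since they work by comparison with a kernel test. Learned and fixed features have been separated in supervised learning [9, 10]. In testing, the linear objective diverges under long training, and [1] leaves the regime beyond the NTK open.

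To ask how much training can gain, we need a benchmark stronger than kernels. Kernel MMD is a polynomial of degree two in the class labels. Polynomials of higher degree are a standard model for tests of limited computational cost [11, 12, 13]. They are mostly used for lower bounds, and matching algorithms are usually found one problem at a time.

This paper uses the divergence of the linear objective as the test. In one-pass training, the weights of a quadratic network are multiplied by independent random matrices. Under the null hypothesis, a second-moment calculation bounds their growth. Under the alternative, added Gaussian noise prevents the sampling fluctuations from cancelling the growth of the mean. Our contributions are the following.

(i) We give a power guarantee for every quadratic network and every pair of distributions, with no assumption on optimization. It is sharp up to an absolute constant, and the threshold needs neither retraining nor data splitting (Theorem 3.1).

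(ii) We prove that these tests match every polynomial statistic, and conversely. The degree corresponds to the logarithm of the network size (Theorem 3.2). This is the main result.

(iii) For a hidden departure of order $k\ge3$, we give a network of size about $\exp(d^\kappa)$, $0<\kappa\le1$, that needs about $d^{k/2-\kappa(k/2-1)}$ samples. Kernels need $d^{k/2}$ (Theorem 4.1). In a fully connected network of the same size, online SGD does not improve on the best initial neuron before $d^{k-1-\kappa(k-2)}$ samples (Proposition 4.2).

Several ingredients come from earlier work. The training recursion is a streaming power method [17, 18, 19]. The noise parameter is a norm from Pisier's operator Hilbert space [21], and the factorization in Theorem 3.2 uses Vidal's canonical form of a tensor [20]. The architecture in Theorem 4.1 follows the Kikuchi and bosonic operators for tensor PCA [22, 23], where the corresponding trade-off is known (see also [27, 28]). Abbe and Sandon [29] showed that SGD can emulate any efficient learner at polynomial cost, using an initialization that encodes a circuit. Here the initialization is Gaussian and the cost in samples is logarithmic.

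The results have limits. The positive results concern quadratic networks, and the general networks in Theorem 3.2 depend on the statistic being matched. Lower bounds for kernels refer to the separation criterion of Section 2.1. We return to these points in the last section.

## 2 Method

### 2.1 Preliminary: kernel MMD and polynomial statistics

We observe independent samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_n\sim q$ on a space $\mathcal X$, and test $H_0:p=q$. Write

$$\mu=\tfrac12(p+q),\qquad p=(1+\eta)\mu,\qquad q=(1-\eta)\mu,\qquad |\eta|\le1 .$$

A *labelled point* $(z,\ell)$ has $z\sim\mu$ and $\mathbb P(\ell\mid z)=(1+\ell\eta(z))/2$ for $\ell=\pm1$. Let $\mathbb E_\eta$ denote expectation over $n_0$ independent labelled points, and let $\mathbb E_0$ be the case $\eta=0$.

Let $F$ be a statistic of these points with $0<\mathrm{Var}_0F<\infty$. It has *degree at most $D$* if it is a polynomial of degree at most $D$ in the labels. Its coefficients may be arbitrary functions of $z_1,\dots,z_{n_0}$. The MMD statistic $\sum_{i\ne j}\ell_i\ell_jK(z_i,z_j)$ has degree two, even when $K$ is fitted to the pooled sample.

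We say that $F$ *separates* $\eta$ if

$$\mathbb E_\eta F-\mathbb E_0F\ \ge\ \sqrt{\mathrm{Var}_0F}.\tag{1}$$

This is the criterion of the low-degree method [12]. It asks nothing about the fluctuation of $F$ under the alternative, so $F$ itself need not be a usable test.

### 2.2 The statistic

Let $\phi:\mathcal X\to\mathbb R^N$ be a feature map, and let $Q_1,\dots,Q_N$ be symmetric $P\times P$ matrices. A *quadratic network* with weights $\theta\in\mathbb R^P$ is

$$f(x;\theta)=\tfrac12\,\theta^TA(\phi(x))\,\theta,\qquad A(v):=\sum_{e=1}^Nv_eQ_e .$$

This is a standard model for training outside the kernel regime [14, 15]. It contains the bilinear networks $f=a^TB(\phi(x))w$ with $\theta=(a,w)$ and $B$ linear, such as two-layer networks with product units and any pattern of weight sharing. It also arises from any differentiable network whose weights are written as $W_0+\varepsilon W(\theta)$ with $W$ quadratic, as in low-rank adaptation [16]. To first order in $\varepsilon$, $\phi$ is then the NTK feature map at $W_0$.

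We assume a known second-moment bound

$$\mathbb E_\mu\,\phi\phi^T\preceq\Sigma .\tag{2}$$

Divide the $n=Sb$ pairs into $S$ batches of size $b$. Start from $\theta_0\sim\mathcal N(0,I_P)$. On each batch take one gradient step, with learning rate $\gamma$, on the objective $-\frac1b\sum_i\big(f(x_i;\theta)-f(y_i;\theta)\big)$ of [1]. During training, add independent $\mathcal N(0,\Sigma)$ noise to each feature vector. The iterates are

$$\theta_r=\big(I+\gamma A(\xi_r)\big)\theta_{r-1},\qquad \xi_r=\frac1b\sum_{i\in\text{batch }r}\big(\phi(x_i)-\phi(y_i)\big)+\sqrt{2/b}\;\zeta_r,\tag{3}$$

where the $\zeta_r\sim\mathcal N(0,\Sigma)$ are independent. With training time $t=\gamma S$, the statistic is

$$\hat T:=\|\theta_S-\theta_0\|^2/t^2 .$$

Without the added noise, as $\gamma\to0$,

$$\hat T\ \to\ \Big\|\frac1n\sum_{i=1}^n\big(\nabla_\theta f(x_i;\theta_0)-\nabla_\theta f(y_i;\theta_0)\big)\Big\|^2 .$$

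This is the exact NTK-MMD of [1]. We study $\hat T$ at learning rates for which this approximation fails.

### 2.3 Signal and noise of long-time training

Define

$$h:=\mathbb E_p\phi-\mathbb E_q\phi,\qquad \Delta:=A(h),\qquad \delta:=\|\Delta\|_{\rm op}^2 .$$

The squared population NTK-MMD, averaged over $\theta_0$, is $\|\Delta\|_F^2$. Long training measures $\delta$ instead.

The noise is described by a linear map on symmetric matrices,

$$\Phi(X):=\mathbb E\,A(\zeta)XA(\zeta),\qquad \zeta\sim\mathcal N(0,\Sigma).$$

This map preserves the positive semidefinite order and is self-adjoint for the Frobenius inner product. We call $\rho>0$ a *noise bound* if $\|\Phi(X)\|_F\le\rho\|X\|_F$ for all symmetric $X$. The first lemma below is used to find noise bounds. Both lemmas are proved in Appendix A.

**Lemma 2.1 (Noise bounds).**

(1) If $\Phi(\Lambda)\preceq\rho\Lambda$ for some positive definite $\Lambda$, then $\rho$ is a noise bound.

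(2) Suppose a bilinear network has $\mathbb E\,B(\zeta)B(\zeta)^T\preceq v_1I$ and $\mathbb E\,B(\zeta)^TB(\zeta)\preceq v_2I$ with $v_1,v_2>0$. Then $\sqrt{v_1v_2}$ is a noise bound.

The second lemma is the reason for the added noise.

**Lemma 2.2 (No cancellation).** Let $G\sim\mathcal N(0,s^2)$ with $s\ge0$. Let $U$ be independent of $G$, with $\mathbb EU=0$ and $\mathbb EU^2\le s^2$. Then for every $a\neq0$,

$$\mathbb E|a+U+G|^{-1/2}\le9|a|^{-1/2}.$$

The constant does not depend on $s$, which may be much larger than $|a|$.

### 2.4 Computational and memory efficiency

Each sample is read once. Apart from the architecture, the algorithm stores $\theta$ and the running sum $\xi_r$, which is $P+N$ numbers. At fixed error probabilities it takes $O(\log P)$ gradient steps, each one matrix-vector product.

## 3 Theoretical properties of the trained statistic

We first find what a given network detects, and then what can be detected by networks of a given size. The proofs are in Appendix B.

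### 3.1 Test power

**Theorem 3.1 (Detection boundary).** Suppose (2) holds and $\rho$ is a noise bound. Let $\alpha,\beta\in(0,1)$ and take

$$S\ge\log\frac{4P}{\alpha\beta},\qquad \gamma=\sqrt{b/\rho},\qquad t_{\rm thres}=\frac{7^SP}{\alpha t^2}.\tag{4}$$

(1) If $\delta\le\rho/(7b)$, and in particular under $H_0$, then $\mathbb P[\hat T>t_{\rm thres}]\le\alpha$.

(2) If $\delta\ge10^7\rho/b$, then $\mathbb P[\hat T\le t_{\rm thres}]\le\beta$.

(3) Replace $t_{\rm thres}$ by the $(1-\alpha)$-quantile, given the data, of $\hat T$ recomputed after swapping each pair $(x_i,y_i)$ with probability $1/2$, with fresh initialization and noise. Then the level is at most $\alpha$ for every $p=q$, whether or not (2) holds, and conclusion (2) is unchanged.

Thus the test needs a sample size of order

$$n\asymp\frac{\rho}{\delta}\,\log\frac{4P}{\alpha\beta}.\tag{5}$$

The constants are not optimized. None of the choices in (4) uses $\delta$.

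*Remark 3.1 (The role of one-pass training).* Full-batch gradient flow measures the spectrum of the empirical version of $\Delta$. For a bilinear network, the matrix Bernstein inequality [26] controls that matrix through $\max(v_1,v_2)$ and a uniform bound on $\|B(\phi(x))\|$. Analyses of streaming PCA use parameters of the same kind [19]. Theorem 3.1 uses $\sqrt{v_1v_2}$ and needs no uniform bound, because no sample is ever multiplied by itself. Both improvements are needed below.

### 3.2 Equivalence with polynomial statistics

**Theorem 3.2 (Network size and polynomial degree).** Fix any distribution $\mu$ on any measurable space.

(1) Let $F$ be a statistic of degree at most $D\le n_0$ on $n_0$ labelled points. There are quadratic networks $f_1,\dots,f_D$, depending only on $F$ and $\mu$, where $f_j$ has

$$P_j\le32j^3(4en_0/j)^j$$

weights and at most $P_j^2$ features, with the following property. For an absolute constant $C$, suppose

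$$n\ge C\,n_0\log\frac{en_0}{\alpha\beta}.$$

Apply Theorem 3.1 to each $f_j$ at level $2^{-j}\alpha$, with a suitable batch size, on the same $n$ pairs. Reject if any of these tests rejects. This test has level at most $\alpha$ at $p=q=\mu$, and at every $p=q$ if bootstrap thresholds are used. Its power is at least $1-\beta$ against every $\eta$ that $F$ separates.

(2) Conversely, consider any quadratic network with $P$ weights satisfying (2), and its test (4) on $n$ pairs. There is a statistic of degree $2\lceil\log 2P\rceil$ on at most $160n$ labelled points that separates every $\eta$ against which this test has power greater than $\alpha$.

The theorem holds separately for each alternative, and its bounds do not involve the dimension of $\mathcal X$. Short-time training gives a statistic of degree two, however large the network. Long-time training reaches degree about $\log P$, up to a factor $\log n_0$.

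Part (1) rests on a factorization. It turns a form of order $j$ that is large at $\eta$ into a matrix that is linear in $\eta$ and has a large norm.

**Proposition 3.3 (From tensors to networks).** Let $\mathsf T\in L^2(\mu)^{\otimes j}$ have norm at most $1$, and let $0<\tau\le1$. There is a quadratic network with $P\le32j^3\tau^{-2j}$ weights, at most $P^2$ features orthonormal in $L^2(\mu)$, and noise bound $1$ for $\Sigma=I$, such that

$$|\langle\mathsf T,\eta^{\otimes j}\rangle|\ge\tau^j\quad\Longrightarrow\quad\delta\ge\tau^2 .$$

## 4 Examples

This section applies the theory to concrete architectures. The proofs are in Appendix C.

### 4.1 Three bilinear networks

| Network | Signal $\delta$ | Noise bound $\rho$ |
|---|---|---|
| $a\,\langle w,\phi(x)\rangle$, $a$ scalar | $\lVert h\rVert_2^2$ | $\lVert\Sigma\rVert_F$ |
| $\sum_ea_ew_e\phi_e(x)$ | $\lVert h\rVert_\infty^2$ | $\max_e\Sigma_{ee}$ |
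| $a^T\phi(x)w$, $\phi$ an $N_1\times N_2$ matrix, $\Sigma=I$ | $\lVert h\rVert_{\rm op}^2$ | $\sqrt{N_1N_2}$ |

In the first row, $\delta$ is the squared MMD $\delta_K$ of the kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$. With equality in (2), $\rho^2=\nu:=\mathbb E_{\mu\otimes\mu}K^2$. Up to the logarithm, (5) gives the usual kernel rate $\sqrt\nu/\delta_K$. This is the square root of the term $\nu/\delta_K^2$ in [1, Theorem 3.1].

The second row already goes beyond kernels. Let $\mu$ be uniform on $\{\pm1\}^N$ and let $\eta(x)=\pm\varepsilon x_e$, with $e$ and the sign unknown. The network needs $O(\varepsilon^{-2}\log N)$ samples. A degree-two statistic needs at least $\varepsilon^{-2}\sqrt N$ to separate all these alternatives.

### 4.2 A departure along a hidden direction

**Set-up.** Let $\mu=\mathcal N(0,I_d)$ and $\eta_u(x)=\psi(\langle u,x\rangle)$, where $u$ is an unknown unit vector and $|\psi|\le1$. In orthonormal Hermite polynomials, suppose $\psi=\sum_{i\ge k}\psi_iH_i$ with $k\ge2$ and $\psi_k\ne0$. Then $p$ and $q$ have the same moments up to order $k-1$. This extends the mean and covariance shifts studied in [1] to higher orders.

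Let $\phi(x)\in(\mathbb R^d)^{\otimes k}$ be the normalized Hermite tensor, so that $\langle\phi(x),u^{\otimes k}\rangle=H_k(\langle u,x\rangle)$. Put $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. For an integer $1\le s\le d$, let $a$ and $w$ be *symmetric* tensors of orders $s+k_1$ and $s+k_2$, written in orthonormal coordinates. Define

$$f(x;a,w)=\sum_{I\in[d]^s}\ \sum_{I_1\in[d]^{k_1}}\ \sum_{I_2\in[d]^{k_2}}a_{II_1}\,w_{II_2}\,\phi_{I_1I_2}(x).\tag{6}$$

This is a sum of $d^s$ bilinear units, indexed by $I$, whose weights are shared through the symmetry.

**Theorem 4.1 (Size against sample size).** There are constants $c_k,C_k>0$ for which the following holds.

(1) The network (6) has $\log P\le C_ks\log(ed/s)$. Its test has power at least $1-\beta$ against every $\eta_u$ when

$$n\ \ge\ \frac{C_k}{\psi_k^2}\Big(\frac ds\Big)^{k/2}\Big(s\log\frac{ed}s+\log\frac1{\alpha\beta}\Big).$$

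(2) A statistic of degree at most $D$ that separates every $\eta_u$ needs

$$n_0\ \ge\ \frac{c_k}{\|\psi\|_2^2}\cdot\frac{d^{k/2}}{D^{k/2-1}} .$$

(3) If the test (4) of any quadratic network with $P$ weights has power above $\alpha$ against every $\eta_u$, then

$$n\ \ge\ \frac{c_k}{\|\psi\|_2^2}\cdot\frac{d^{k/2}}{(\log2P)^{k/2-1}} .$$

For fixed $\psi,\alpha,\beta$, parts (1) and (3) differ by a factor $O(\log^{k/2}(ed/s))$. For $k\ge3$ and $s=d^\kappa$, the network improves on every kernel by a power of $d$. At $s=d$ it needs $O(d)$ samples.

Part (2) is the known low-degree bound for single-index models, due to Damian, Pillaud-Vivien, Lee and Bruna [24]. They also attain the endpoint $d^{k/2}$ in polynomial time. We know of no earlier test that attains the intermediate trade-off. The tensor PCA results [22, 23, 27, 28] do not apply directly. A single sample contributes a term of size about $d^{k/2}/n$ to the empirical moment tensor, and this exceeds the signal whenever $n\ll d^{k/2}$.

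### 4.3 Comparison to fully connected networks

Consider the network $\sum_{j\le m}a_j\sigma(\langle w_j,x\rangle+b_j)$ of [1], with $w_j\sim\mathcal N(0,I_d)$ initially and $d\ge3$. Train it on the linear objective by one pass over $n_0$ labelled points from Section 4.2, with batch size one. Each update has the form

$$w_j\leftarrow w_j+c\,z,\tag{7}$$

where $c$ depends only on the past, the label $\ell$ and $\langle w_j,z\rangle$. This holds for every activation and learning-rate schedule, whether or not $a_j$ and $b_j$ are trained.

**Proposition 4.2 (Neurons without weight sharing).** Let $J=\log(md)$. There are $c_k,C_k>0$ such that, if $n_0\le c_k\,d\,(d/J)^{k-2}$, then with probability at least $1-1/d$,

$$\langle w_j,u\rangle^2/\|w_j\|^2\le C_kJ/d\qquad\text{for all neurons and all steps.}$$

For $d\le m\le e^d$, this is the order of the best overlap at initialization. The proposition adds the dependence on width to the online SGD threshold $d^{k-1}$ of [25]. For $k\ge3$, no neuron can find $u$ with fewer than the $d^{k/2}$ samples of a kernel test unless $\log m\gtrsim\sqrt d$. The network (6) improves on kernels as soon as $\log P$ exceeds a power of $\log d$.

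## 5 Discussion

Long-time training on the linear objective gives tests that are provably stronger than kernel MMD, and Theorem 3.2 identifies how much stronger.

Several questions remain. Our proof uses mini-batches and added noise, and we do not know whether (5) holds for noiseless SGD with batch size one. Theorem 3.2 fixes the pooled distribution $\mu$. It bounds the number of weights and features, but not the cost of constructing or evaluating the features, which are explicit in Section 4. Proposition 4.2 restricts what individual neurons learn, and does not exclude every test built from a fully connected network. Finally, the results are theoretical, and practical choices of batch size and learning rate need numerical study.

## A Proofs in Section 2

**Proof of Lemma 2.1.** (1) Let $X\ne0$ be a symmetric eigenvector of $\Phi$ with eigenvalue $\lambda$. Choose $c$ with $-c\Lambda\preceq X\preceq c\Lambda$. Applying $\Phi$ a total of $r$ times gives

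$$-c\rho^r\Lambda\preceq\lambda^rX\preceq c\rho^r\Lambda\qquad\text{for all }r .$$

Hence $|\lambda|\le\rho$. Since $\Phi$ is self-adjoint, its norm is at most $\rho$.

(2) Here $A=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$. For $\Lambda=\mathrm{diag}(\sqrt{v_1}I,\sqrt{v_2}I)$,

$$\Phi(\Lambda)=\mathrm{diag}\big(\sqrt{v_2}\,\mathbb EBB^T,\ \sqrt{v_1}\,\mathbb EB^TB\big)\preceq\sqrt{v_1v_2}\,\Lambda .$$

Apply (1). ∎

**Proof of Lemma 2.2.** If $s=0$, then $U=G=0$. Suppose $s>0$. We first show that for every $c\in\mathbb R$,

$$\mathbb E|c+G|^{-1/2}\le3\max(|c|,s)^{-1/2}.\tag{8}$$

The density of $c+G$ is at most $0.4/s$. Splitting at $|c+G|=s$ gives the bound $(1+1.6)s^{-1/2}$. For $c\neq0$, the density on $[-|c|/2,|c|/2]$ is at most

$$\sup_{s>0}\frac{e^{-c^2/(8s^2)}}{s\sqrt{2\pi}}\le\frac1{2|c|}.$$

Splitting at $|c+G|=|c|/2$ gives the bound $2\sqrt2\,|c|^{-1/2}$. This proves (8).

Now apply (8) with $c=a+U$. If $|a|\le2s$, the expectation is at most $3\sqrt2\,|a|^{-1/2}$. If $|a|>2s$, Chebyshev's inequality gives $\mathbb P[|U|>|a|/2]\le4s^2/a^2$, so the expectation is at most

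$$3\Big(\sqrt2\,|a|^{-1/2}+\frac{4s^{3/2}}{a^2}\Big)\le6\sqrt2\,|a|^{-1/2}.\qquad∎$$

## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

We use one comparison repeatedly. If a centered vector $\xi$ has covariance at most $c\Sigma$, then

$$\mathbb E\,A(\xi)XA(\xi)\preceq c\,\Phi(X)\qquad\text{for all }X\succeq0.\tag{9}$$

Indeed, the left side is linear in the covariance of $\xi$, and is positive semidefinite whenever that covariance is.

*Part (1).* By (2), the data term of $\xi_r$ has mean $h$ and covariance at most $2\Sigma/b$. So $\mathrm{Cov}(\xi_r)\preceq4\Sigma/b$. Let $X_r=\mathbb E\theta_r\theta_r^T$. By independence of the batches and (9),

$$X_r\preceq\Psi(X_{r-1}),\qquad \Psi(X):=(I+\gamma\Delta)X(I+\gamma\Delta)+\frac4\rho\,\Phi(X).$$

The map $\Psi$ preserves order, so $X_S\preceq\Psi^S(I)$. Since $\gamma^2\delta\le1/7$, its norm with respect to $\|\cdot\|_F$ is at most $(1+7^{-1/2})^2+4\le6$. Therefore

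$$\mathbb E\|\theta_S\|^2\le\langle I,\Psi^S(I)\rangle\le6^SP .$$

Also $\mathbb E\langle\theta_S,\theta_0\rangle=\mathrm{tr}(I+\gamma\Delta)^S\ge0$. Hence $\mathbb E\|\theta_S-\theta_0\|^2\le(6^S+1)P\le7^SP$, and Markov's inequality gives the claim.

*Part (2).* Let $v$ be a unit eigenvector of $\Delta$ with eigenvalue $\lambda=\pm\sqrt\delta$, and put $Y_r=\langle v,\theta_r\rangle$. Given the past, let $g\in\mathbb R^N$ have entries $g_e=v^TQ_e\theta_{r-1}$. By (3),

$$Y_r=(1+\gamma\lambda)Y_{r-1}+\gamma\langle g,\xi_r-h\rangle .$$

The last term is $U+G$, where $G$ comes from $\zeta_r$ and $U$ from the data. The variable $G$ is centered Gaussian with variance $s^2=2\gamma^2g^T\Sigma g/b$. The variable $U$ is independent of $G$ and centered, with variance at most $s^2$. Since $|1+\gamma\lambda|\ge\sqrt{10^7}-1\ge54^2$, Lemma 2.2 gives

$$\mathbb E\big[|Y_r|^{-1/2}\mid\text{past}\big]\le\tfrac16|Y_{r-1}|^{-1/2}.$$

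As $Y_0$ is standard normal, $\mathbb E|Y_0|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$. By induction, each $Y_r$ is almost surely nonzero and $\mathbb E|Y_S|^{-1/2}\le2\cdot6^{-S}$.

Put $R=(7e)^{S/2}$. If $\|\theta_S-\theta_0\|\le R$, then $|Y_S|\le2R$ or $|Y_0|>R$. Since $(7e)^{1/4}/6<1/e$, Markov's inequality gives

$$\mathbb P\big[\|\theta_S-\theta_0\|\le R\big]\le2\sqrt{2R}\;6^{-S}+R^{-2}\le3e^{-S}\le\tfrac34\beta .\tag{10}$$

By (4), $t^2\,t_{\rm thres}\le R^2$. This proves the claim.

*Part (3).* When $p=q$, swaps preserve the law of the data, and the quantile is unchanged by swaps. Hence the level is at most $\alpha$.

Under the alternative, the randomly swapped differences $\pm(\phi(x_i)-\phi(y_i))$ are independent and centered, with covariance at most $4\Sigma$. The swapped $\xi_r$ is therefore centered, with covariance at most $6\Sigma/b$. The calculation in part (1), now with mean matrix zero, gives for the swapped run

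$$\mathbb E\|\theta_S-\theta_0\|^2=\mathbb E\|\theta_S\|^2-P\le7^SP .$$

The conditional quantile is at most $1/\alpha$ times the conditional mean. It therefore exceeds $R^2/t^2$ with probability at most $7^SP/(\alpha R^2)\le\beta/4$. Combine this with (10). ∎

### B.2 Proof of Proposition 3.3

*Reduction to finite dimension.* Choose a finite-dimensional $V\subset L^2(\mu)$ such that the projection of $\mathsf T$ onto $V^{\otimes j}$ is within $\tau^j/4$ of $\mathsf T$. Let $z$ be the projection of $\eta$ onto $V$, so that $\|z\|\le\|\eta\|_2\le1$. If the projected tensor is zero, the hypothesis on $\eta$ never holds. Otherwise replace $\mathsf T$ by its projection, rescaled to norm $1$. The hypothesis then implies

$$|\langle\mathsf T,z^{\otimes j}\rangle|\ge\tfrac34\tau^j.\tag{11}$$

Take an orthonormal basis $(\phi_e)$ of $V$ as the features. In these coordinates $h=2z$.

*Canonical form.* For $0\le i\le j$, take the singular value decomposition across the $i$-th cut:

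$$\mathsf T=\sum_a\Lambda_i(a)\;l_{i,a}\otimes r_{i,a},\qquad l_{i,a}\in V^{\otimes i},\quad r_{i,a}\in V^{\otimes(j-i)} .$$

Keep only the positive singular values, and regard $\Lambda_i$ as a diagonal matrix. At the ends take $\Lambda_0=\Lambda_j=1$, $l_0=r_j=1$ and $r_0=l_j=\mathsf T$. For $1\le i\le j$, define matrices that are linear in $z\in V$ by

$$L_i(z)_{ab}=\langle l_{i,b},\,l_{i-1,a}\otimes z\rangle,\qquad R_i(z)_{ab}=\langle r_{i-1,a},\,z\otimes r_{i,b}\rangle .$$

Evaluating $\langle\mathsf T,l_{i-1,a}\otimes z\otimes r_{i,b}\rangle$ with the decompositions at cuts $i$ and $i-1$ gives

$$L_i(z)\Lambda_i=\Lambda_{i-1}R_i(z).\tag{12}$$

Each $l_{i,b}$ lies in $\mathrm{span}(l_{i-1,a})_a\otimes V$. Each $r_{i-1,a}$ lies in $V\otimes\mathrm{span}(r_{i,b})_b$. Expanding in these bases and using orthonormality,

$$\sum_eL_i(\phi_e)^TL_i(\phi_e)=I,\qquad\sum_eR_i(\phi_e)R_i(\phi_e)^T=I,\qquad\langle\mathsf T,z^{\otimes j}\rangle=L_1(z)\cdots L_j(z).\tag{13}$$

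By Cauchy–Schwarz, $L_i(z)$ and $R_i(z)$ have operator norm at most $\|z\|$.

*Balancing.* Using (12), set

$$B_i(z):=\Lambda_{i-1}^{-1/2}L_i(z)\Lambda_i^{1/2}=\Lambda_{i-1}^{1/2}R_i(z)\Lambda_i^{-1/2}.$$

The two expressions and (13) give

$$\sum_eB_i(\phi_e)^T\Lambda_{i-1}B_i(\phi_e)=\Lambda_i,\qquad\sum_eB_i(\phi_e)\Lambda_iB_i(\phi_e)^T=\Lambda_{i-1}.$$

Let

$$A^\circ=\bigoplus_{i=1}^j\begin{pmatrix}0&B_i\\B_i^T&0\end{pmatrix},\qquad\Lambda=\bigoplus_{i=1}^j\mathrm{diag}(\Lambda_{i-1},\Lambda_i).$$

The noise map $\Phi^\circ$ of $A^\circ$ fixes $\Lambda$. By Lemma 2.1, it has noise bound $1$.

*Truncation.* Put $\varepsilon=\tau^j/(4j)$. Let $\Pi_i$ project onto the coordinates with $\Lambda_i(a)\ge\varepsilon$. Since $\sum_a\Lambda_i(a)^2=1$, its rank is at most $\varepsilon^{-2}$. Our network $A$ is obtained from $A^\circ$ by replacing each $B_i$ with $\tilde B_i=\Pi_{i-1}B_i\Pi_i$ and deleting the unused coordinates. It has $P\le2j\varepsilon^{-2}=32j^3\tau^{-2j}$ weights.

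The noise map of $A$ is the compression of $\Phi^\circ$ to matrices supported on the retained coordinates. So it still has noise bound $1$. The entries of $A(\phi(x))$ span a space of dimension at most $P^2$. After an orthogonal change of basis in $V$, all other features can be dropped.

It remains to bound the signal. Suppress the argument $z$. Since $\Pi_i$ commutes with $\Lambda_i$,

$$\tilde B_1\cdots\tilde B_j=L_1\Pi_1L_2\cdots\Pi_{j-1}L_j .$$

By (12), $L_{i+1}\cdots L_j=\Lambda_iR_{i+1}\cdots R_j$. Inserting the projections one at a time therefore gives

$$L_1\cdots L_j-\tilde B_1\cdots\tilde B_j=\sum_{i=1}^{j-1}L_1\Pi_1\cdots\Pi_{i-1}L_i\,(I-\Pi_i)\Lambda_i\,R_{i+1}\cdots R_j .$$

Each term has absolute value at most $\varepsilon$. With (11), this shows $|\tilde B_1\cdots\tilde B_j|\ge\tau^j/2$. Some factor must have $\|\tilde B_i(z)\|_{\rm op}\ge\tau/2$. Hence $\sqrt\delta=\|A(2z)\|_{\rm op}\ge\tau$. ∎

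### B.3 Proof of Theorem 3.2

*Part (1).* Normalize $\mathrm{Var}_0F=1$. For nonempty $I\subset[n_0]$, define

$$F_I=\mathbb E_0\Big[F\prod_{i\in I}\ell_i\ \Big|\ (z_i)_{i\in I}\Big]\in L^2(\mu)^{\otimes|I|}.$$

It vanishes when $|I|>D$. By orthogonality of the label monomials and Jensen's inequality, $\sum_I\|F_I\|^2\le1$. Expanding the likelihood ratio $\prod_i(1+\ell_i\eta(z_i))$ gives

$$\mathbb E_\eta F-\mathbb E_0F=\sum_{1\le|I|\le D}\langle F_I,\eta^{\otimes|I|}\rangle .\tag{14}$$

Let

$$\mathsf T_j=(en_0/j)^{-j/2}\sum_{|I|=j}F_I,\qquad\tau_j^2=\frac{j}{4en_0}.$$

Since $\binom{n_0}j\le(en_0/j)^j$, Cauchy–Schwarz gives $\|\mathsf T_j\|\le1$. Let $f_j$ be the network of Proposition 3.3 for $(\mathsf T_j,\tau_j)$. It has the stated size.

Suppose $F$ separates $\eta$. For some $j$, the terms of order $j$ in (14) sum to at least $2^{-j}$. This says $\langle\mathsf T_j,\eta^{\otimes j}\rangle\ge\tau_j^j$, so $f_j$ has $\delta\ge\tau_j^2$.

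Train $f_j$ with batch size $b_j=\lceil10^7\tau_j^{-2}\rceil$ for $S_j=\lceil\log(2^{j+2}P_j/(\alpha\beta))\rceil$ steps. Then $b_j=O(n_0/j)$ and $S_j=O(j\log(en_0/(\alpha\beta)))$, so $b_jS_j\le n$ when $C$ is large enough. Theorem 3.1 gives the power. A union bound over $j$ gives the level.

*Part (2).* Put $D=2\lceil\log2P\rceil\le2S$. Take $D$ blocks of $b'=80b$ labelled points, which is at most $160n$ points in total. Let $\bar\xi_r$ be the average of $\ell\phi(z)$ over block $r$, and define

$$F=\mathrm{tr}\big(A(\bar\xi_1)\cdots A(\bar\xi_D)\big).$$

This statistic has degree at most $D$, and $\mathbb E_0F=0$. Using $(\mathrm{tr}M)^2\le P\|M\|_F^2$ and (9),

$$\mathrm{Var}_0F\le P\,\langle I,\Phi^D(I)\rangle/b'^D\le P^2(\rho/b')^D\le(e\rho/b')^D .$$

If the test has power above $\alpha$ against $\eta$, then $\delta>\rho/(7b)$ by Theorem 3.1(1). Since $\mathbb E_\eta\bar\xi_r=h/2$ and $D$ is even,

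$$\mathbb E_\eta F=\mathrm{tr}(\Delta/2)^D\ge(\delta/4)^{D/2}>\big(\rho/(28b)\big)^{D/2}.$$

In particular $F$ is not almost surely zero, so $\mathrm{Var}_0F>0$. As $e/80<1/28$, inequality (1) holds. ∎

## C Proofs in Section 4

### C.1 The table in Section 4.1

The signals are immediate. The second and third noise bounds follow from Lemma 2.1(2). In the first row,

$$\Phi\begin{pmatrix}c&y^T\\y&X\end{pmatrix}=\begin{pmatrix}\mathrm{tr}(\Sigma X)&(\Sigma y)^T\\\Sigma y&c\Sigma\end{pmatrix},$$

which multiplies the Frobenius norm by at most $\|\Sigma\|_F$.

For lower bounds, let $\eta,\eta'$ be independent draws from a prior on alternatives that are all separated by $F$. Averaging (14) and applying Cauchy–Schwarz gives

$$1\le\sum_{j=1}^D\binom{n_0}j\,\mathbb E\langle\eta,\eta'\rangle^j.\tag{15}$$

For the uniform prior on $\pm\varepsilon x_e$ and $D=2$, the right side is $\binom{n_0}2\varepsilon^4/N$. This gives $n_0\ge\varepsilon^{-2}\sqrt N$.

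### C.2 Proof of Theorem 4.1

*Part (1).* The matrix $\mathbb E_\mu\phi\phi^T$ is the projection onto symmetric tensors, so (2) holds with $\Sigma=I$. Taking $a$ and $w$ to be tensor powers of $u$ shows

$$\sqrt\delta\ge|\langle h,u^{\otimes k}\rangle|=2|\psi_k| .$$

Let $\Pi^{(r)}$ be the projection onto symmetric tensors of order $r$, and let $\mathrm{tr}_i$ be the partial trace over the last $i$ factors. Writing $(i,r+1)$ for the transposition of two factors,

$$\Pi^{(r+1)}=\frac1{r+1}\Big(I+\sum_{i\le r}(i,r+1)\Big)\big(\Pi^{(r)}\otimes I\big).$$

Hence $\mathrm{tr}_1\Pi^{(r+1)}=\frac{d+r}{r+1}\Pi^{(r)}$.

Regard $\zeta$ as a $d^{k_1}\times d^{k_2}$ standard Gaussian matrix. Then $B(\zeta)=\Pi^{(s+k_1)}(I\otimes\zeta)\Pi^{(s+k_2)}$, so

$$\mathbb E\,BB^T=\Pi^{(s+k_1)}\big(\mathrm{tr}_{k_2}\Pi^{(s+k_2)}\otimes I\big)\Pi^{(s+k_1)}=\Big(\prod_{r=s}^{s+k_2-1}\frac{d+r}{r+1}\Big)\Pi^{(s+k_1)} .$$

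Each factor is at most $2d/s$. The same calculation applies to $\mathbb EB^TB$ with $k_1$ and $k_2$ exchanged. By Lemma 2.1(2), $\rho=(2d/s)^{k/2}$ is a noise bound. Finally $P\le2\binom{d+s+k}{s+k}$, so $\log P\le C_ks\log(ed/s)$. Theorem 3.1 gives the claim.

*Part (2).* Let $u,u'$ be independent and uniform on the sphere. Then

$$|\langle\eta_u,\eta_{u'}\rangle|=\Big|\sum_{i\ge k}\psi_i^2\langle u,u'\rangle^i\Big|\le\|\psi\|_2^2\,|\langle u,u'\rangle|^k ,$$

and $\mathbb E|\langle u,u'\rangle|^r\le(r/d)^{r/2}$ for $r\ge2$. The $j$-th term of (15) is therefore at most

$$\big(e\,k^{k/2}\,n_0\,\|\psi\|_2^2\,D^{k/2-1}d^{-k/2}\big)^j .$$

So the quantity in parentheses is at least $1/2$.

*Part (3).* Combine part (2) with Theorem 3.2(2). ∎

### C.3 Proof of Proposition 4.2

Let $K$ be a large constant depending on $k$. We may assume $KJ/d\le1/2$, since otherwise the claim holds with $C_k=2K$. Take $c_k\le1$, so that $n_0\le e^{(k-1)J}$.

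*One update.* Fix a neuron and condition on the past. Let $\hat w$ be its unit direction, and put $r=\langle\hat w,u\rangle$ and $Y=\sqrt d\,r$. Assume $r^2\le1/2$. Decompose the new point as $z=v\hat w+z^\perp$, and let $g=\langle u,z^\perp\rangle$. Then $v\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,1-r^2)$ are independent, and $\langle u,z\rangle=rv+g$.

By (7), the new weight is proportional to $\hat w+\omega z^\perp/\sqrt d$, where $\omega$ depends on the new point only through $(v,\ell)$. The case of infinite $\omega$ is covered by passing to the limit below. Call the step *regular* if $\|z^\perp\|^2\ge d/2$. After a regular step, the new value $Y'$ satisfies

$$Y'^2\le Z:=\frac{(Y+\omega g)^2}{1+\omega^2/2}.$$

A step is irregular with probability at most $e^{-cd}$, for an absolute $c>0$. Since $d\ge2KJ$, all steps of all neurons are regular except with probability $e^{kJ-2cKJ}\le1/(2d)$.

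*An exponential moment.* Suppose for now that $\omega$ is fixed, $g$ has mean $\bar g$, and $g-\bar g$ is sub-Gaussian with variance proxy $\varsigma^2\ge1$. Put $\vartheta=1/(8\varsigma^2)$. Using $e^{ay^2}=\mathbb Ee^{\sqrt{2a}\,yG}$ with $G$ standard normal,

$$\mathbb Ee^{\vartheta Z}\le\Big(\frac{1+\omega^2/2}{1+\omega^2/4}\Big)^{1/2}\exp\frac{\vartheta(Y+\omega\bar g)^2}{1+\omega^2/4}.$$

Let $\chi=\omega^2/(8+\omega^2)$. The prefactor is at most $e^\chi$. By Cauchy–Schwarz,

$$\frac{(Y+\omega\bar g)^2}{1+\omega^2/4}\le(1-\chi)Y^2+8\bar g^2 .$$

Convexity of the exponential now gives

$$\mathbb Ee^{\vartheta Z}\le e^{\bar g^2}\big(e^{\vartheta Y^2}+e\big).\tag{16}$$

*The effect of the label.* Define $\psi^{(0)}(v)=\mathbb E[\psi(rv+g)\mid v]$ and $\psi^{(1)}(v)=\mathbb E[g\,\psi(rv+g)\mid v]$. Both are bounded by $1$. Their Hermite expansions give

$$\mathbb E(\psi^{(0)})^2=\sum_{i\ge k}\psi_i^2r^{2i}\le r^{2k},\qquad\mathbb E(\psi^{(1)})^2\le\sum_{i\ge k}i\,\psi_i^2r^{2i-2}\le kr^{2k-2}.$$

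If $|\psi^{(0)}(v)|\le1/2$, the law of $g$ given $(v,\ell)$ has density at most $4$ with respect to $\mathcal N(0,1-r^2)$. After centering, it is sub-Gaussian with an absolute variance proxy $\varsigma^2$, which fixes $\vartheta$. Its mean satisfies $|\bar g|\le2|\psi^{(1)}(v)|$. Thus (16) applies, with $e^{\bar g^2}\le1+e^4\psi^{(1)}(v)^2$.

The remaining values of $v$ have probability at most $4r^{2k}$. For these, bound the probability of each of the two labels by $1$, and apply (16) to the Gaussian law of $g$. Altogether, for a constant $C'_k$,

$$\mathbb E\big[e^{\vartheta Z}\mid\text{past}\big]\le\big(1+C'_kr^{2k-2}\big)\big(e^{\vartheta Y^2}+e\big).\tag{17}$$

*Conclusion.* Let $W_i$ be the value of $e^{\vartheta Y^2}$ after $i$ steps. Freeze it when $Y^2$ first exceeds $KJ$, and set it permanently to zero if an irregular step occurs by then. The even moments of the initial $Y$ are at most those of a standard normal, so $\mathbb EW_0\le2$. Iterating (17),

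$$\mathbb EW_{n_0}\le(2+en_0)\exp\big(C'_kn_0(KJ/d)^{k-1}\big)\le5e^{kJ},$$

provided $c_kC'_kK^{k-1}\le1$. By Markov's inequality and a union bound, the probability that all steps are regular and some neuron reaches $Y^2>KJ$ is at most $5m\,e^{(k-\vartheta K)J}$. This is at most $1/(2d)$ for large $K$. ∎
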